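\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{\normalfont THEOREM}
\newtheorem{lemma}{\normalfont LEMMA}
\newtheorem*{prop*}{\normalfont PROPOSITION}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathrm e}
\newcommand{\vt}{\vartheta}
\newcommand{\Sm}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Peaks-over-threshold inference on arbitrarily fine grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scoring rules are used to fit $r$-Pareto processes to a few dozen extreme events observed at thousands of sites, but the central limit theorem that supports them keeps the number of sites fixed. We remove this restriction for the Brown--Resnick model with anisotropic power semi-variogram. With $I$ grid sites and about $N_u$ exceedances from the domain of attraction, score estimators are asymptotically normal at rate $(N_uI)^{1/2}$, under a bias condition that we show to be necessary for uniform validity. The gradient score of de Fondeville and Davison has efficiency at most about $60\%$ as $I\to\infty$. A whitened version, which also avoids the normalizing constant, is fully efficient, remains asymptotically normal when $N_u$ is bounded, and accepts any monotone risk functional when sites greatly outnumber exceedances. We also find the minimax rate under a second-order condition of index $\rho$. For a sample of size $N$, spatial dimension $d$ and semi-variogram exponent $\kappa$, refining the grid improves the classical rate $N^{-\rho/(1+2\rho)}$ as far as $N^{-d\rho/(d+\kappa)}$ if $\kappa<2d\rho$, and does not improve it if $\kappa>2d\rho$.
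\end{abstract}

\section{Introduction}

Peaks-over-threshold analysis of a spatial process retains the observations for which a risk functional $r$ is large and approximates their law by an $r$-Pareto process \citep{FH,DR}. The likelihood involves an integral over all $I$ sites. \citet{dFD} avoided this integral by adapting the gradient score of \citet{Hy}, and so were able to fit a Brown--Resnick model to rainfall on a large grid. Their main theoretical result, a proposition, states that scoring rule estimators based on $N_u$ exceedances among $N$ regularly-varying vectors with normalized margins are asymptotically normal at rate $N_u^{1/2}$ when $N_u\to\infty$ and $N_u=o(N)$. The dimension is fixed there, whereas their application has $3600$ sites and $59$ exceedances. The proposition also places no condition on the bias due to a finite threshold, which in their simulations grows with $I$.

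Later work has addressed high dimensions in other ways. \citet{LO} obtain finite-sample bounds for score matching when the data follow the H\"usler--Reiss model exactly, and consistency in its domain of attraction for fixed $I$. \citet{ELV} prove concentration bounds for empirical variograms, and \citet{BCEV} prove linearizations and Gaussian approximations for large collections of tail dependence statistics and M-estimators. These last two papers allow unknown margins and exponentially growing dimension, but their rates are at best $N_u^{1/2}$, and so show no gain from pooling sites. Simulations by \citet{ZSB} find score matching more variable than the spectral likelihood.

The gain from a fine grid is well understood for exactly Gaussian data \citep{Stein,BF,SW}. It does not pass automatically to extremes: for one realization of a max-stable Brown--Resnick field, power variations and composite likelihood estimators have errors driven by local times \citep{Robert,CR}.

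This paper has three goals. The first is a central limit theorem for score estimators in the domain of attraction that holds however $I$ grows, at rate $(N_uI)^{1/2}$. The second is a score that attains the Fisher information as $I\to\infty$ without the normalizing constant. The third is to determine how low the threshold and how fine the grid may be, and the best rate that any estimator can attain. We work with the semi-variogram model of the rainfall application and, as in the proposition of \citet{dFD}, with margins that are already normalized.

Section~\ref{sec:model} describes the model. Section~\ref{sec:inf} defines the estimators and gives their limiting distribution and efficiency. Section~\ref{sec:doa} treats the bias condition and the minimax rate. Proofs are in the appendices.

\section{Modelling exceedances on a grid}\label{sec:model}

\subsection{Log-Gaussian model}

Fix $d\geq1$. The sites $s_1=0,s_2,\ldots,s_I$ form the grid $h\{0,\ldots,n-1\}^d$, where $I=n^d$, $n\geq 2d+5$ and $1/2\leq nh\leq1$. Let $Z$ be a centred Gaussian field with $Z(0)=0$ and semi-variogram
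\[
\gamma_\theta(s)=e^{\alpha}(s^Te^{H}s)^{\kappa/2},\qquad \theta=(\alpha,\kappa,H),
\]
where $\alpha\in\mathbb R$, $0<\kappa<2$, and $H$ is symmetric with trace zero. The true value $\theta_0$ lies in a fixed compact set $\Theta$ of such parameters. On a fine grid the estimators of $\alpha$ and $\kappa$ are almost collinear \citep{BF}, so we measure distance in grid units and state results for
\[
\vt=(\alpha+\kappa\log h,\ \kappa,\ H).
\]
With $W_i=\exp\{Z(s_i)-\gamma_\theta(s_i)\}$, the Brown--Resnick exponent measure is
\begin{equation}\label{eq:nu}
\nu_\theta(\cdot)=\int_0^\infty \Prob(RW\in\cdot)\,R^{-2}\,dR .
\end{equation}
It is unchanged if $W_i$ is replaced by $\exp(U_i-\var U_i/2)$, for any centred Gaussian vector $U$ with the same semi-variogram \citep{KSH}.

\subsection{Risk functionals and $r$-Pareto vectors}

A risk functional is here any $r:(0,\infty)^I\to(0,\infty)$ that is nondecreasing in each argument and homogeneous of order one, scaled so that $r(1,\ldots,1)=1$. Then $\min_i x_i\leq r(x)\leq\max_i x_i$, and $z\mapsto\log r(e^z)$ is $1$-Lipschitz for the supremum norm. Its gradient $p(z)$ exists almost everywhere and is a probability vector; elsewhere we let $p(z)$ be any probability vector. We call $r$ \emph{smooth} if $\|p(z)-p(z')\|_1\leq C\|z-z'\|_\infty$ with $C$ free of $I$. Power means $(I^{-1}\sum x_i^q)^{1/q}$ with fixed $q$ are smooth. Up to scaling, they include both functionals of the rainfall application.

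For a threshold $u$, put
\[
z=\log(x/u),\qquad t=\log r(x/u),\qquad y=Dz=(z_i-z_1)_{i=2}^I,\qquad \phi(y)=\log r(1,e^y),
\]
so that $t=z_1+\phi(y)$. Let $\varphi_\theta$ be the Gaussian density with mean and covariance matrix
\[
m_\theta=\{-\gamma_\theta(s_i)\}_{i\geq2},\qquad
\Sigma_\theta=\{\gamma_\theta(s_i)+\gamma_\theta(s_k)-\gamma_\theta(s_i-s_k)\}_{i,k\geq2}.
\]
In the coordinates $z$, the measure $u\nu_\theta$ has density $e^{-z_1}\varphi_\theta(y)$. The $r$-Pareto law $P$ is its normalized restriction to $t>0$. Under $P$, therefore, $t$ is standard exponential and independent of $y$, and $y$ has density
\[
e^{\phi(y)}\varphi_\theta(y)/c_\theta,\qquad c_\theta=\E\, r(W).
\]

\section{Inference with many sites}\label{sec:inf}

\subsection{Generalities}

We observe independent copies $X^1,\ldots,X^N$ of a positive random vector $X$, choose $N_u\geq1$ and set $u=N/N_u$. Let $M$ be the number of observations with $r(X^k)>u$; under our conditions it is of order $N_u$. Exceedances receive weights $w(t)$, where $w:\mathbb R\to[0,1]$ vanishes for $t\leq0$ and $\E_P w$ is bounded away from zero. Three examples are
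\[
w^{0}(t)=1\{t>0\},\qquad w^{I}(t)=\min(1,t_+\log I),\qquad w^{G}(t)=\{1-\exp(1-e^{t_+})\}^2 .
\]

We measure the distance to the limit by a coupling, an approach to extreme value statistics developed by \citet{BDV}. Let $\tilde X$ be a positive random vector, defined jointly with $X$, whose law on $\{r(x)>u/2\}$ is $\nu_{\theta_0}$ times a constant in $[1/2,2]$. Marking functions of $\tilde X$ by tildes and writing $|\cdot|$ for the Euclidean norm, put
\begin{equation}\label{eq:B}
\mathcal B_N=N\,\E\Big[\min\big(1,n^{\kappa_0}|\log X-\log\tilde X|^2\big)\,1\{\max(t,\tilde t)>0\}+\{w(t)-w(\tilde t)\}^2\Big].
\end{equation}
We shall require that $\mathcal B_N\to0$ for some such coupling. No density is assumed for $X$. Section~\ref{sec:doa} translates this requirement into conditions on $N_u$ and $I$.

\subsection{Scoring rules}

Our scores are to be minimized. The first is the weighted log score
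\[
\delta^L=w(t)\{\log c_\theta-\log\varphi_\theta(y)\},
\]
which gives maximum likelihood when $w=w^0$. The other two do not involve $c_\theta$. With $g=\Sigma_\theta^{-1}(y-m_\theta)$, both have the form
\begin{equation}\label{eq:score}
\delta=w(t)\big\{\tfrac12 g^TBg-\tr(B\Sigma_\theta^{-1})\big\}-g^Tb ,
\end{equation}
where, writing $\e_i$ for the coordinate vectors,
\begin{align*}
\delta^G:&\quad B=DD^T,\quad b=D\{w'(t)p(z)-w(t)\e_1\},\quad w=w^G;\\
\delta^W:&\quad B=\Sigma_{\check\theta},\quad b=w(t)B\nabla\phi(y),
\end{align*}
and $\check\theta$ is a preliminary estimate defined below.

The rule $\delta^G$ is the gradient score of \citet{dFD} with their first weighting function, taken in the form $x_i\{1-e^{1-r(x/u)}\}$ that vanishes on the boundary. Indeed, up to terms free of $\theta$, that score equals $\operatorname{div}_z(wY)+w|Y|^2/2$, where $Y=-\e_1-D^Tg$ is the gradient of the log density of $z$.

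The whitened rule $\delta^W$ is, again up to terms free of $\theta$, $w(t)$ times the gradient score for $y$ alone in the metric $B$. No boundary arises, because $y$ ranges over $\mathbb R^{I-1}$, and second derivatives of $r$ drop out. Matrix weights in score matching appear in \citet{Barp}, and the link between efficiency and the geometry of the law is studied by \citet{KHR}.

The preliminary estimate uses quadratic variations, as in \citet{IL}. Let $j_1,\ldots,j_d$ be the coordinate vectors of $\mathbb R^d$, and let $\mathcal J$ consist of these, their sums in distinct pairs, and $2j_1$. For $j\in\mathcal J$, let $\Delta_jz$ list the $I_j$ differences of order $d+2$ at lag $hj$ that fit in the grid; $I_j$ is of order $I$. Each such difference of $Z$ has variance
\[
V_j(\vt)=C_1(\kappa)\,e^{\vt_1}(j^Te^Hj)^{\kappa/2},\qquad
C_1(\kappa)=-\sum_{i,k=0}^{d+2}(-1)^{i+k}\tbinom{d+2}{i}\tbinom{d+2}{k}|i-k|^\kappa>0 .
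\]
There are as many lags as parameters, and $\vt\mapsto(\log V_j)_{j\in\mathcal J}$ is a diffeomorphism onto an open set. Indeed $V_{2j_1}/V_{j_1}=2^\kappa$, the ratios $(V_j/V_{j_1})^{2/\kappa}$ then determine $e^H$, whose determinant is one, and $V_{j_1}$ determines $\vt_1$. With $\varpi=w(t)e^{-\phi(y)}$, let $\check\vt$ solve
\[
V_j(\check\vt)=\frac{\sum_k\varpi^k|\Delta_j(z^k-\bar z)|^2}{I_j\sum_k\varpi^k},\qquad j\in\mathcal J,
\]
where $\bar z=\sum\varpi^kz^k/\sum\varpi^k$ if $N_u>I$ and $\bar z=0$ otherwise. Finally, $\widehat\vt$ minimizes the sum of $\delta$ over the exceedances, subject to
\[
|\vt-\check\vt|\leq\tau=(N_uI)^{-1/3}.
\]
The estimates take arbitrary values if these definitions fail.

\subsection{Limiting distribution and efficiency}

Let $\psi=\nabla_\vt\delta$ and
\[
J=\E_P(\psi\psi^T),\qquad K=\E_P(\nabla_\vt^2\delta),\qquad G=KJ^{-1}K,
\]
all at $\vt_0$, with $B=\Sigma_{\theta_0}$ in the case of $\delta^W$. Let $F$ be the Fisher information for $\vt$ in one $r$-Pareto vector.

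\begin{theorem}\label{th:clt}
Let $N\to\infty$, and allow $\theta_0\in\Theta$, the grid, $r$, $w$, $N_u$ and the law of $X$ to depend on $N$. Suppose that
\[
N_uI\to\infty,\qquad \var_P(w)=o(N_u),\qquad \mathcal B_N\to0 .
\]
For $\delta^L$, let $r$ be arbitrary. For $\delta^G$, let $r$ be smooth. For $\delta^W$, let $r$ be smooth or let $N_u\leq I^{1-\beta}$ for some fixed $\beta>0$. Then the eigenvalues of $G/I$ and $F/I$ are bounded away from zero and infinity and, conditionally on $M\geq1$,
\begin{equation}\label{eq:clt}
(MG)^{1/2}(\widehat\vt-\vt_0)\to\mathcal N(0,\Id)
\end{equation}
in distribution.
\end{theorem}

The condition on $\var_P(w)$ is automatic for $w^0$, and also for $w^I$ because $\var_P(w^I)\leq1/\log I$. With these weights the number of exceedances may stay bounded. For $w^G$ the condition means that $N_u\to\infty$. When $N_u\leq I^{1-\beta}$, the whitened score applies directly to maxima, minima and spatial quantiles.

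\begin{theorem}\label{th:eff}
Let $e_w=(\E_Pw)^2/\E_P(w^2)$. For every $\beta>0$, uniformly in $\theta_0\in\Theta$ and in the risk functional, the matrices $G$ of the three scores satisfy, as $I\to\infty$,
\[
G^L=e_wF,\qquad e_w\{1-O(I^{\beta-1})\}F\preceq G^W\preceq e_wF,\qquad G^G\preceq\{e_{w^G}+o(1)\}F .
\]
Moreover $F_{ik}=\frac12\tr(\Sigma_\theta^{-1}\,\partial_i\Sigma_\theta\,\Sigma_\theta^{-1}\,\partial_k\Sigma_\theta)+O(I^{1/2+\beta})$, with derivatives taken in $\vt$ at $\vt_0$.
\end{theorem}

Since $e_{w^0}=1$ and $e_{w^I}\geq1-1/\log I$, the whitened score with either weight is asymptotically efficient, and to first order its variance given $M$ does not depend on $r$. By contrast $\E_Pw^G\approx0.470$ and $\E_P\{(w^G)^2\}\approx0.369$, so $e_{w^G}\approx0.60$. Both theorems are proved in Appendix~\ref{app:clt}.

\section{Domain of attraction}\label{sec:doa}

\subsection{Choice of threshold}

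Fix $\rho>0$ and $L>0$. Let $\mathcal P(\theta)$ be the class of laws of $X$ such that, for every $u\geq L$, there is a coupling with a vector $\tilde X$ whose law equals $\nu_\theta$ on $\{\|x\|_\infty>u/2\}$ and
\begin{equation}\label{eq:class}
\max_i\ \E\big[(\log X_i-\log\tilde X_i)^2\,1\{\max(\|X\|_\infty,\|\tilde X\|_\infty)>u\}\big]\leq Lu^{-1-2\rho}.
\end{equation}
This second-order condition says that in an event of size $u$ the relative error at each site is of order $u^{-\rho}$ in root mean square. It does not restrict the spatial dependence or the roughness of the errors.

The weights $w^I$ and $w^G$ have Lipschitz constants $O(n^{\kappa_0/2})$, so for them (\ref{eq:class}) gives $\mathcal B_N\leq CN_un^{\kappa_0}Iu^{-2\rho}$. Thus $\mathcal B_N\to0$ throughout $\mathcal P(\theta_0)$ if
\begin{equation}\label{eq:bias}
N_u^{1+2\rho}\,I^{1+\kappa_0/d}=o(N^{2\rho}).
\end{equation}
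For fixed $I$ this has the familiar form $N_u=o(N^{2\rho/(1+2\rho)})$; see \citet{EKS}. The next result, proved in Appendix~\ref{app:ex}, gives two examples. The second is the type of data that \citet{dFD} simulate from the domain of attraction.

\begin{prop*}
(a) Let $X=RW+\epsilon$, where $R$ is unit Pareto and independent of $W$, and $0\leq\epsilon_i\leq C$ with arbitrary dependence. Then the law of $X$ lies in $\mathcal P(\theta)$, with $\rho=1$ and $L$ free of $I$.

(b) Let $X$ be max-stable with exponent measure $\nu_{\theta_0}$. If $N_u=o(N^{1/2})$, then $\mathcal B_N\to0$ for all choices of $I$, $r$ and $w$.
\end{prop*}

Condition (\ref{eq:bias}) cannot be weakened, even by changing the estimator. From now on $L$ is a sufficiently large constant, depending only on $d$, $\rho$ and $\Theta$.

\begin{theorem}\label{th:sharp}
Let $\theta_0$ be a fixed interior point of $\Theta$, let $N_uI\to\infty$ and $N_u=o(N)$, and suppose that (\ref{eq:bias}) fails. Take any estimator that uses only the observations with $\|X^k\|_\infty>u$, and any nonrandom matrices $G=G_N(\theta)\succeq cI\,\Id$, where $c>0$. Then there are parameters $\theta_N\to\theta_0$ with exponent $\kappa_0$, and laws in $\mathcal P(\theta_N)$ with exactly unit Pareto margins, under which (\ref{eq:clt}), centred at the true parameter, fails.
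\end{theorem}

In particular, even for fixed $I$, the conditions $N_u\to\infty$ and $N_u=o(N)$ do not ensure a centred normal limit uniformly over these classes.

\subsection{Best attainable rate}

By (\ref{eq:bias}), exceedances and sites compete: using more of one means using fewer of the other. Let $h=1/n$ and define
\[
n_*=\begin{cases}\min\{n,\,N^{2\rho/(d+\kappa)}\},&\kappa<2d\rho,\\ 1,&\kappa>2d\rho,\end{cases}
\qquad
\varepsilon_N(\kappa)=\big(N^{\rho}\,n_*^{\,d\rho-\kappa/2}\big)^{-1/(1+2\rho)} .
\]
We consider the errors
\begin{equation}\label{eq:err}
|\widehat\kappa-\kappa|,\qquad \frac{|\widehat\alpha-\alpha|}{1+\log n_*},\qquad \|\widehat H-H\|\quad(\text{if }d\geq2).
\end{equation}

\begin{theorem}\label{th:minimax}
Suppose that $\Theta$ has nonempty interior and that $\kappa\neq2d\rho$ on $\Theta$. Let $n\geq2d+5$ depend on $N$ in any way.

(a) For every sequence $C_N\to\infty$ there is an estimator, obtained by applying $\delta^W$ on a subgrid, for which the probability that some error in (\ref{eq:err}) exceeds $C_N\varepsilon_N(\kappa)$ tends to zero, uniformly over $\theta\in\Theta$ and $\mathcal P(\theta)$.

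(b) For each interior point $\theta_0$ of $\Theta$ there are $c>0$ and parameters $\theta_1=\theta_{1,N}\to\theta_0$ with the following property. For all large $N$, every estimator based on the entire sample, and each error in (\ref{eq:err}), there are $\theta\in\{\theta_0,\theta_1\}$ and a law in $\mathcal P(\theta)$ with exactly unit Pareto margins under which that error exceeds $c\,\varepsilon_N(\kappa)$ with probability at least $1/4$.
\end{theorem}

For fixed $I$ the rate is $N^{-\rho/(1+2\rho)}$, as found under other second-order conditions by \citet{HW} and \citet{DH}. If $\kappa>2d\rho$, additional sites do not change it. If $\kappa<2d\rho$, it improves with $I$ until it reaches $N^{-d\rho/(d+\kappa)}$, at which point the balance in (\ref{eq:bias}) calls for a number of exceedances of order one. For example, $d=2$ and $\kappa=\rho=1$ give
\[
\varepsilon_N=\max\big(N^{-1/3}I^{-1/4},\,N^{-2/3}\big).
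\]
Theorems~\ref{th:sharp} and~\ref{th:minimax} are proved in Appendix~\ref{app:lower}.

\section{Discussion}

The sandwich variance for the gradient score remains valid on arbitrarily fine grids, provided that the threshold rises with the resolution as in (\ref{eq:bias}). Whitening removes the loss of efficiency and, when sites greatly outnumber exceedances, the need to smooth the risk functional. When $\kappa<2d\rho$, a few very large events seen at high resolution give a better rate than many moderate events seen at a few sites.

The proposition of \citet{dFD} is formulated for general models and scores, whereas our theorems concern one family of semi-variograms, regular grids and three scores. We assume independent observations and normalized margins, so the effect of a rank transformation is not covered. Theorem~\ref{th:minimax}(a) uses the value of $\rho$, and the boundary $\kappa=2d\rho$ is left open.

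\begin{thebibliography}{}

\bibitem[Barp et~al., 2019]{Barp}
Barp, A., Briol, F.-X., Duncan, A.~B., Girolami, M., and Mackey, L. (2019). Minimum Stein discrepancy estimators. {\em Advances in Neural Information Processing Systems}, 32.

\bibitem[Bobbia et~al., 2021]{BDV}
Bobbia, B., Dombry, C., and Varron, D. (2021). The coupling method in extreme value theory. {\em Bernoulli}, 27:1824--1850.

\bibitem[Brouste and Fukasawa, 2018]{BF}
Brouste, A. and Fukasawa, M. (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. {\em Annals of Statistics}, 46:2045--2061.

\bibitem[B\"ucher et~al., 2026]{BCEV}
B\"ucher, A., Choi, Y., Effertz, K., and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

\bibitem[Chenavier and Robert, 2025]{CR}
Chenavier, N. and Robert, C.~Y. (2025). Asymptotic properties of maximum composite likelihood estimators for max-stable Brown--Resnick random fields over a fixed-domain. arXiv:2503.05880.

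\bibitem[de~Fondeville and Davison, 2016]{dFD}
de~Fondeville, R. and Davison, A.~C. (2016). High-dimensional peaks-over-threshold inference. arXiv:1605.08558. Published in {\em Biometrika} (2018), 105:575--592.

\bibitem[Dombry and Ribatet, 2015]{DR}
Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. {\em Statistics and Its Interface}, 8:9--17.

\bibitem[Drees and Huang, 1998]{DH}
Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. {\em Journal of Multivariate Analysis}, 64:25--47.

\bibitem[Einmahl et~al., 2012]{EKS}
Einmahl, J. H.~J., Krajina, A., and Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. {\em Annals of Statistics}, 40:1764--1793.

\bibitem[Engelke et~al., 2021]{ELV}
Engelke, S., Lalancette, M., and Volgushev, S. (2021). Learning extremal graphical structures in high dimensions. arXiv:2111.00840.

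\bibitem[Ferreira and de~Haan, 2014]{FH}
Ferreira, A. and de~Haan, L. (2014). The generalized Pareto process; with a view towards application and simulation. {\em Bernoulli}, 20:1717--1737.

\bibitem[Hall and Welsh, 1984]{HW}
Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\em Annals of Statistics}, 12:1079--1084.

\bibitem[Hyv\"arinen, 2005]{Hy}
Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. {\em Journal of Machine Learning Research}, 6:695--709.

\bibitem[Istas and Lang, 1997]{IL}
Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. {\em Annales de l'Institut Henri Poincar\'e B}, 33:407--436.

\bibitem[Kabluchko et~al., 2009]{KSH}
Kabluchko, Z., Schlather, M., and de~Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. {\em Annals of Probability}, 37:2042--2065.

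\bibitem[Koehler et~al., 2023]{KHR}
Koehler, F., Heckett, A., and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. {\em International Conference on Learning Representations}.

\bibitem[Lederer and Oesting, 2023]{LO}
Lederer, J. and Oesting, M. (2023). Extremes in high dimensions: methods and scalable algorithms. arXiv:2303.04258.

\bibitem[Robert, 2020]{Robert}
Robert, C.~Y. (2020). Power variations for a class of Brown--Resnick processes. {\em Extremes}, 23:215--244.

\bibitem[Simas and Wallin, 2026]{SW}
Simas, A.~B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

\bibitem[Stein, 1999]{Stein}
Stein, M.~L. (1999). {\em Interpolation of Spatial Data}. Springer, New York.

\bibitem[Zhong et~al., 2024]{ZSB}
Zhong, P., Sisson, S.~A., and B\'eranger, B. (2024). Fast and flexible inference for spatial extremes. arXiv:2407.13958.

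\end{thebibliography}

\appendix

\section{Covariance matrices on a fine grid}\label{app:cov}

Positive constants $c,C$ may change from line to line. They do not depend on $N$ or $I$, and are uniform over a compact neighbourhood of $\Theta$. The symbol $\ell$ denotes a nonrandom quantity, which may also change, that is $O(I^\beta)$ for every $\beta>0$. Thus $\ell\leq C\sqrt I$ and $\tau\ell\to0$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, use the subscript $0$ for quantities at $\theta_0$, and write $\kappa$ for $\kappa_0$ when no confusion can arise.

We have $\gamma_\theta(s)=\int(1-\cos\lambda^Ts)f_\theta(\lambda)\,d\lambda$, where, for a smooth positive function $C_2$,
\begin{equation}\label{eq:f}
f_\theta(\lambda)=C_2(\kappa)\,e^{\alpha}(\lambda^Te^{-H}\lambda)^{-(d+\kappa)/2}
=C_2(\kappa)\,e^{\vt_1}h^d(h^2\lambda^Te^{-H}\lambda)^{-(d+\kappa)/2}.
\end{equation}
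For a real even function $\eta$, define $\gamma^\eta$, $m^\eta$ and $\Sigma^\eta$ by putting $\eta f_0$ in place of $f_\theta$, and let
\[
T^\eta=\Sigma_0^{-1/2}\Sigma^\eta\Sigma_0^{-1/2},\qquad \mu^\eta=\Sigma_0^{-1/2}m^\eta,\qquad
[\eta]^2=\int\eta^2\min(1,|\lambda|^2)f_0 .
\]
Put $\Pi(\lambda)=|\lambda|^{2-d-\kappa}$ for $|\lambda|\leq1$, and $\Pi(\lambda)=\min\{1,(n/|\lambda|)^{d+\kappa}\}$ otherwise. The next lemma uses the spectral method familiar from the equivalence of Gaussian measures \citep[Chapter~4]{Stein}.

\begin{lemma}\label{lem:spec}
We have $\|\Sigma_0^{-1/2}D\|\leq Cn^{\kappa/2}$ and, for $q\geq2$,
\[
\|T^\eta\|_F^2\leq C\int\eta^2\Pi,\qquad \|T^\eta\|+[\eta]\leq C\Big(\int|\eta|^q\Pi\Big)^{1/q}.
\]
If $x_i=\gamma^\eta(s_i-s)$ for a site $s$, then $|x_1|+|\Sigma_0^{-1/2}Dx|\leq C[\eta]$. In particular $|\mu^\eta|\leq C[\eta]$.
\end{lemma}

\begin{proof}
For $a\in\mathbb R^I$ with $\sum a_i=0$, let $\hat a(\lambda)=\sum a_i\exp(\mathrm i\lambda^Ts_i)$, so that $\var(a^TZ)=\int|\hat a|^2f_0$. Call $a$ standard if this variance is one. The standard vectors are exactly $D^T\Sigma_0^{-1/2}v$ with $|v|=1$. On the period cube $[-\pi/h,\pi/h]^d$ we have $f_0\geq cn^{-d-\kappa}$, so Parseval's identity gives $|a|^2\leq Cn^\kappa$ for standard $a$. This is the first claim.

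Take a Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]^d$. Then $\hat a=\hat a*\chi$. For standard $a$ and any derivative $\partial$ of order at most two, the Cauchy--Schwarz inequality gives
\[
|\partial\hat a(\lambda)|^2\leq\int\frac{|\partial\chi(\lambda-\lambda')|^2}{f_0(\lambda')}\,d\lambda'\leq C(1+|\lambda|)^{d+\kappa}.
\]
As $\hat a(0)=0$ and $\operatorname{Re}\hat a$ is even, $|\hat a|\leq C|\lambda|$ and $|\operatorname{Re}\hat a|\leq C|\lambda|^2$ for $|\lambda|\leq1$. By periodicity, $|\hat a|^2\leq Cn^{d+\kappa}$ everywhere. Hence $|\hat a|^2f_0\leq C\Pi$. Jensen's inequality for the probability density $|\hat a|^2f_0$ now bounds $v^TT^\eta v=\int\eta|\hat a|^2f_0$ as claimed. The bound on $[\eta]$ follows from H\"older's inequality, since $\min(1,|\lambda|^2)f_0$ has bounded integral and is at most $C\Pi$.

Let $a^k=D^T\Sigma_0^{-1/2}\e_k$. The functions $\hat a^k$ are orthonormal in $L^2(f_0)$. Treating real and imaginary parts separately gives $\sum_k|\hat a^k(\lambda)|^2\leq2\sup_a|\hat a(\lambda)|^2$, the supremum being over standard $a$. By Bessel's inequality, $\|T^\eta\|_F^2\leq\sum_k\int\eta^2|\hat a^k|^2f_0\leq C\int\eta^2\Pi$.

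Finally, $\sum a_i\gamma^\eta(s_i)=-\int\eta\,(\operatorname{Re}\hat a)f_0$. This is at most $C[\eta]$ in modulus, by the Cauchy--Schwarz inequality and, on $|\lambda|\leq1$, the bound for $\operatorname{Re}\hat a$. The argument applies equally to the translated sites $s_i-s\in[-1,1]^d$. The bound $|x_1|\leq C[\eta]$ is immediate from the definition of $\gamma^\eta$.
\end{proof}

Let $S_\vt=\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2}$, $\mu_\vt=\Sigma_0^{-1/2}(m_\theta-m_0)$, $\mu^\circ=\Sigma_0^{-1/2}m_0$ and $\mathcal U=\{|\vt-\vt_0|\leq2\tau\}$. With $\langle\lambda\rangle_n=\max(|\lambda|/n,n/|\lambda|)$, direct integration gives
\begin{equation}\label{eq:Pi}
\int\langle\lambda\rangle_n^\beta\,\Pi\leq CI,\qquad 0\leq\beta\leq\tfrac12\min(\kappa,2-\kappa).
\end{equation}
By (\ref{eq:f}), for each $\beta>0$ and all small $\tau$, every $\vt$-derivative $\partial$ of order one to three satisfies $|\partial f_\theta|/f_0\leq C_\beta\langle\lambda\rangle_n^\beta$ on $\mathcal U$. Lemma~\ref{lem:spec}, with $q$ arbitrarily large, therefore gives, on $\mathcal U$,
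\begin{equation}\label{eq:der}
\|\partial S_\vt\|_F\leq C\sqrt I,\qquad \|\partial S_\vt\|+|\partial\mu_\vt|\leq\ell,\qquad \|S_\vt-\Id\|+|\mu_\vt|\leq\tau\ell,\qquad |\mu^\circ|\leq C .
\end{equation}
From now on $v$ is a unit vector in the parameter space, possibly depending on $N$, and $A_v$ and $\dot\mu_v$ are the derivatives of $S_\vt$ and $\mu_\vt$ at $\vt_0$ in direction $v$. The rows of $\Delta_j$ sum to zero, so $\Delta_j=\Delta_j'D$ for some matrix $\Delta_j'$. Put
\[
\Phi_j=n^{\kappa/2}\Delta_j'\Sigma_0^{1/2},\qquad B^\circ=n^{-\kappa}\Sigma_0^{-1/2}DD^T\Sigma_0^{-1/2}.
\]

\begin{lemma}\label{lem:info}
We have $\|B^\circ\|+\|\Phi_j\|\leq C$ and $\tr(A_vB^\circ A_v)\asymp\|A_v\|_F^2\asymp I$.
\end{lemma}

\begin{proof}
The bound on $B^\circ$ is in Lemma~\ref{lem:spec}. Since $d+2>d+\kappa$, on the period cube
\[
|1-\exp(\mathrm ih\lambda^Tj)|^{d+2}\sum_{k\in\mathbb Z^d}f_0(\lambda+2\pi k/h)\leq Ch^{d+\kappa}.
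\]
By the Cauchy--Schwarz inequality and Parseval's identity, $|\cov(x'^T\Delta_jZ,a^TZ)|\leq Cn^{-\kappa}|x'||a|$ for all $x'$ and all $a$ with $\sum a_i=0$. For $a=D^T\Sigma_0^{-1/2}x$ this covariance is $n^{-\kappa/2}x'^T\Phi_jx$, and $|a|^2=n^\kappa x^TB^\circ x$. Hence $|\Phi_jx|^2\leq Cx^TB^\circ x$. It follows that $\|\Phi_j\|\leq C$ and
\[
\|\Phi_jA_v\Phi_j^T\|_F^2\leq C\tr(A_vB^\circ A_v)\leq C\|A_v\|_F^2\leq CI .
\]
The matrix on the left has $I_j\geq cI$ diagonal entries, all equal to $n^\kappa\partial_vV_j$. Now $n^\kappa V_j\asymp1$, and the Jacobian of $(\log V_j)_j$ is invertible and depends only on $(\kappa,H)$. So $|n^\kappa\partial_vV_j|\geq c$ for some $j$.
\end{proof}

\section{Moments of the scores}

Let $\xi=\Sigma_0^{-1/2}(y-m_0)$. Gradients are now taken in $\xi$, $\E_0$ denotes expectation for standard Gaussian $\xi$, and $\|\cdot\|_q$ is the norm in $L^q(P)$. The density of $\xi$ under $P$ relative to the standard Gaussian law is $e^\phi/c_{\theta_0}$. Under the latter law $\phi$ is distributed as $\log r(W)$, whose modulus is at most $\sup_{[0,1]^d}|Z-\gamma_0|$. By Dudley's entropy bound and Gaussian concentration, $\E_0e^{q\phi}\leq C_q$ for every real $q$. All Gaussian $L^q$ norms, $1\leq q<\infty$, are equivalent on polynomials $Q$ of degree at most two, with constants free of the dimension. H\"older's inequality, used in both directions, gives
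\begin{equation}\label{eq:equiv}
\|Q\|_q\asymp(\E_0Q^2)^{1/2}\quad(q\geq2\text{ fixed}),\qquad \var_PQ\asymp\var_0Q .
\end{equation}
Let $Y(\xi)$ be an affine vector field with $\|\nabla Y\|+|Y(0)|\leq\ell$, and let $\mathrm b_1,\ldots,\mathrm b_I$ be nonrandom vectors of bounded length. Bounding the $L^q$ norm of a maximum by $I^{1/q}$ times the largest $L^q$ norm, with $q$ large, we get
\begin{equation}\label{eq:max}
\big\|\max_i|Y^T\mathrm b_i|\big\|_4\leq\ell .
\end{equation}
The vector $\nabla\phi$ lies in the convex hull of zero and the columns of $\Sigma_0^{1/2}$, whose lengths $\{2\gamma_0(s_i)\}^{1/2}$ are bounded.

Multiply $\delta^G$ by $n^{-\kappa_0}$, which changes neither $\widehat\vt$ nor $G$. In the new coordinates (\ref{eq:score}) holds with $S_\vt$ in place of $\Sigma_\theta$, with $g=S_\vt^{-1}(\xi-\mu_\vt)$, and with
\[
\delta^G:\ B=B^\circ,\ \ b=n^{-\kappa}\Sigma_0^{-1/2}D(w'p-w\e_1);\qquad\quad
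\delta^W:\ B=S_{\check\vt},\ \ b=wB\nabla\phi .
\]
Unless stated otherwise we take $B=\Id$ in $\delta^W$. In both cases $b$ is a linear combination of at most $I$ nonrandom vectors of bounded length, with coefficients whose moduli have bounded sum. So $|b|\leq C$, and (\ref{eq:max}) applies to $Y^Tb$.

For a polynomial vector field $Y$, put $\mathcal TY=w\{Y^TB\xi-\tr(B\nabla Y)\}-Y^Tb$. Then
\begin{equation}\label{eq:stein}
\E_P\,\mathcal TY=0 .
\end{equation}
For $\delta^W$, with any nonrandom symmetric $B$, this follows by integrating the divergence of $BYe^{\phi-|\xi|^2/2}$ and using the independence of $t$. For $\delta^G$, integrate the divergence in $z$ of $w(t)D^T\Sigma_0^{-1/2}Y\,e^{-z_1}\varphi_0(y)$. Both fields are locally Lipschitz and integrable, with integrable divergence. Writing dots for derivatives at $\vt_0$ in direction $v$, we have
\begin{equation}\label{eq:psi}
\dot g_v=-(A_v\xi+\dot\mu_v),\qquad \psi_v:=v^T\psi=\mathcal T\dot g_v,\qquad \partial_v^2\delta=w\,\dot g_v^TB\dot g_v+\mathcal T\ddot g_v .
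\end{equation}
Let $Q_v=(\xi^TA_v\xi-\tr A_v)/2$. The Gaussian score is $Q_v+\dot\mu_v^T\xi$. Subtracting its mean under $P$ gives the $r$-Pareto score $\sigma_v$, which satisfies $\nabla\sigma_v=-\dot g_v$ and $\|\sigma_v\|_2^2=v^TFv$.

\begin{lemma}\label{lem:mom}
(a) $\|\sigma_v-Q_v\|_2\leq\ell$ and $v^TFv=\|A_v\|_F^2/2+O(\ell\sqrt I)$. If $I\to\infty$, then $\sqrt2\,Q_v/\|A_v\|_F\to\mathcal N(0,1)$ under $P$. For $\delta^W$, $\|\psi_v+2wQ_v\|_2\leq\ell$.

(b) For all three scores, $\E_P\psi=0$, $\|\psi_v\|_4\leq C\sqrt I$, $Kv=-\E_P(\psi\sigma_v)$, and $v^TJv\asymp v^TKv\asymp v^TFv\asymp I$.
\end{lemma}

\begin{proof}
(a) For a Lipschitz function $\chi$, integration by parts with the field $\chi(Q_v)A_v\xi$ gives
\[
2\,\E_P\{Q_v\chi(Q_v)\}=\E_P\{|A_v\xi|^2\chi'(Q_v)\}+\E_P\{\chi(Q_v)\,\xi^TA_v\nabla\phi\}.
\]
By (\ref{eq:der}), (\ref{eq:equiv}) and (\ref{eq:max}), in $L^2(P)$ we have $|A_v\xi|^2=\|A_v\|_F^2+O(\ell\sqrt I)$, while $\xi^TA_v\nabla\phi$ and $\dot\mu_v^T\xi$ are $O(\ell)$. The choices $\chi=1$ and $\chi(x)=x$ give $\E_PQ_v=O(\ell)$ and $\E_PQ_v^2=\|A_v\|_F^2/2+O(\ell\sqrt I)$, and hence the first two claims. For $\bar Q=\sqrt2\,Q_v/\|A_v\|_F$, the same identity and Lemma~\ref{lem:info} give
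\[
|\E_P\{\bar Q\chi(\bar Q)-\chi'(\bar Q)\}|\leq\ell I^{-1/2}(\sup|\chi|+\sup|\chi'|).
\]
Normality follows by Stein's method. The last claim follows from (\ref{eq:max}) and (\ref{eq:psi}).

(b) By (\ref{eq:equiv}), $v^TFv\asymp\|A_v\|_F^2+|\dot\mu_v|^2\asymp I$. For $\delta^L$ we have $\psi_v=-w\sigma_v$, $K=(\E_Pw)F$ and $J=\E_P(w^2)F$, and the claims follow. For the other scores, (\ref{eq:stein}) gives the mean, and (\ref{eq:equiv}) and (\ref{eq:max}) give the fourth moment. By (\ref{eq:psi}), (\ref{eq:equiv}) applied to each coordinate of $B^{1/2}\dot g_v$, and Lemma~\ref{lem:info},
\[
v^TKv=\E_Pw\ \E_P|B^{1/2}\dot g_v|^2\asymp\tr(A_vBA_v)+\dot\mu_v^TB\dot\mu_v\asymp I .
\]
Identity (\ref{eq:stein}) with $Y=\sigma_v\dot g_{v'}$ gives $\E_P(\sigma_v\psi_{v'})=-\E_P(w\dot g_v^TB\dot g_{v'})=-v^TKv'$. Hence $v^TJv\geq(v^TKv)^2/v^TFv\geq cI$.
\end{proof}

\section{Proofs of Theorems~\ref{th:clt} and~\ref{th:eff}}\label{app:clt}

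\subsection{Proof of Theorem~\ref{th:clt}}

By passing to subsequences we may assume that $N_u$ either tends to infinity or is bounded, and that $I$ either tends to infinity or is constant. If $N_u$ is bounded, then $I\to\infty$ and $\var_P(w)\to0$, so the score is not $\delta^G$.

\medskip\noindent\emph{Step 1: coupling.}
Take independent copies $(X^k,\tilde X^k)$ of the pair in (\ref{eq:B}). Let $\mathcal E=\{k:\max(t^k,\tilde t^k)>0\}$ and
\[
\omega_k=n^{\kappa/2}|\log X^k-\log\tilde X^k|+|w(t^k)-w(\tilde t^k)|.
\]
Markov's inequality and $\mathcal B_N\to0$ give $\sum_{\mathcal E}\omega_k^2=o_p(1)$, since the truncation in (\ref{eq:B}) is inactive when the truncated sum is below one. Also $|t^k-\tilde t^k|\leq\omega_k$ and, by Lemma~\ref{lem:spec}, $|\xi^k-\tilde\xi^k|\leq C\omega_k$. With probability tending to one, therefore, $\mathcal E$ is contained in $\mathcal K=\{k:\tilde t^k>-\log2\}$. This set has expected size $O(N_u)$. Given $\mathcal K$, the $\tilde\xi^k$ with $k\in\mathcal K$ are independent, have the law of $\xi$ under $P$, and are independent of the $\tilde t^k$.

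The number $\tilde M$ of indices with $\tilde t^k>0$ is binomial with mean of order $N_u$. For some nonrandom $o_N\to0$, with probability tending to one, $|M-\tilde M|$ is at most the number of indices with $|\tilde t^k|\leq o_N$, whose mean is $o(N_u)$. Thus the events $M\geq1$ and $\tilde M\geq1$ have probabilities bounded away from zero and differ by an event of vanishing probability. We condition on $\tilde M\geq1$, which preserves $o_p$ and $O_p$ statements. Then $M/\tilde M\to1$ and $\tilde M\asymp N_u$ in probability.

Write $\Sm$ and $\tilde\Sm$ for summation over the exceedances of the two samples. For a polynomial $Q$ of degree at most two,
\[
|w(t^k)Q(\xi^k)-w(\tilde t^k)Q(\tilde\xi^k)|\leq\omega_k|Q(\tilde\xi^k)|+C\omega_k|\nabla Q(\tilde\xi^k)|+C\omega_k^2\|\nabla^2Q\| .
\]
By (\ref{eq:equiv}), both $\|\nabla^2Q\|_F$ and $\|\,|\nabla Q|\,\|_2$ are at most $C\|Q\|_2$. Summing over $\mathcal E\subset\mathcal K$ and using the Cauchy--Schwarz inequality, we obtain
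\begin{equation}\label{eq:tr1}
(\Sm-\tilde\Sm)(wQ)=o_p\big(N_u^{1/2}\|Q\|_2\big).
\end{equation}
Next, for affine $Y$ with $\|\nabla Y\|_F\leq C\sqrt I$ and $\|\nabla Y\|+|Y(0)|\leq\ell$,
\begin{equation}\label{eq:tr2}
(\Sm-\tilde\Sm)(Y^Tb)=o_p\{(N_uI)^{1/2}\}.
\end{equation}
Indeed the $k$th difference is at most $\ell\omega_k+|Y(\tilde\xi^k)^T(b^k-\tilde b^k)|$. If $r$ is smooth, then $|b^k-\tilde b^k|\leq C\omega_k$, using for $\delta^G$ that $(w^G)'$ is bounded and Lipschitz, and we sum as before. Otherwise the second terms sum to $O_p(\ell N_u)$ by (\ref{eq:max}), which suffices because $N_u\leq I^{1-\beta}$.

\medskip\noindent\emph{Step 2: preliminary estimate.}
We have $|\varpi^k-\tilde\varpi^k|\leq C\omega_ke^{-\phi(\tilde y^k)}$ when $\omega_k\leq1$, and $e^{-\phi}$ has bounded moments of every order. So (\ref{eq:tr1}) also holds with $\varpi$ in place of $w$. Furthermore $\E_P(\varpi Q)=\E_Pw\,\E_0Q/c_{\theta_0}$. Hence
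\[
\Sm\{\varpi(Q-\E_0Q)\}=O_p\{(N_u\var_0Q)^{1/2}\},
\]
and the same argument for vectors gives $|\Sm(\varpi\xi)|=O_p\{(N_uI)^{1/2}\}$. Also $\Sm\varpi\asymp N_u$ in probability. This follows from Chebyshev's inequality if $N_u\to\infty$, and otherwise from $\var_P(w)\to0$ and the tightness of $\phi$.

Now $n^{\kappa/2}\Delta_jz=\Phi_j(\xi+\mu^\circ)$, and $\|\Phi_j\|_F^2=n^\kappa I_jV_j(\vt_0)\asymp I$. Take $Q=|\Phi_j(\xi+\mu^\circ)|^2$ if $N_u\leq I$, and $Q=|\Phi_j\xi|^2$ otherwise. Both have $\var_0Q\leq CI$, so
\[
n^\kappa I_j\{V_j(\check\vt)-V_j(\vt_0)\}=O_p\{(I/N_u)^{1/2}\}+
\begin{cases}O(1),&N_u\leq I,\\ O_p(I/N_u),&N_u>I,\end{cases}
\]
where $V_j(\check\vt)$ stands for the empirical quantity that defines it. In both cases the first term dominates. Thus $\check\vt$ exists with probability tending to one, and $\check\vt-\vt_0=O_p\{(N_uI)^{-1/2}\}=o_p(\tau)$.

\medskip\noindent\emph{Step 3: gradient.}
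By (\ref{eq:psi}), (\ref{eq:tr1}) and (\ref{eq:tr2}), the gradient of the criterion at $\vt_0$ is
\begin{equation}\label{eq:grad}
\tilde\Sm\psi+o_p\{(N_uI)^{1/2}\}.
\end{equation}
For $\delta^W$ we must show that this survives the use of $B=S_{\check\vt}$. The score is linear in $B$, and by (\ref{eq:der}) its derivatives of orders one to three on $\mathcal U$ satisfy
\begin{equation}\label{eq:crude}
|\partial\delta|\leq\ell\,\|B\|\,(I+|\xi|^2),\qquad\text{where}\quad \Sm(I+|\xi|^2)=O_p(N_uI).
\end{equation}
Expand $S_{\check\vt}$ as $\Id+\sum_i(\check\vt-\vt_0)_iA_{\e_i}$ plus a remainder of norm at most $\tau^2\ell$. For the nonrandom matrices $B=A_{\e_i}$, identity (\ref{eq:stein}) and Step~1 give $\Sm\psi=O_p\{\ell(N_uI)^{1/2}\}$. The linear terms thus contribute $O_p(\ell)$. By (\ref{eq:crude}) the remainder contributes $O_p\{\ell(N_uI)^{1/3}\}$. Both are negligible in (\ref{eq:grad}).

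\medskip\noindent\emph{Step 4: Hessian.}
We claim that
\begin{equation}\label{eq:hess}
\sup_{\vt\in\mathcal U}\|\Sm\nabla_\vt^2\delta-\tilde MK\|=o_p(N_uI).
\end{equation}
Bound (\ref{eq:crude}), without the factor $\|B\|$, also holds for $\delta^G$ and for $\log\varphi_\theta$. Replacing $\vt$ by $\vt_0$, and $S_{\check\vt}$ by $\Id$, therefore costs $O_p(\tau\ell N_uI)$, apart from the term $\log c_\theta$ in $\delta^L$. If $I$ is constant, that term has bounded third derivatives. If $I\to\infty$, use
\[
\partial_v^2\log c_\theta=v^TFv+\E_P(\partial_v^2\log\varphi_\theta).
\]
At $\vt_0$ the quadratic polynomial $\partial_v^2\log\varphi_\theta$ has Gaussian mean $-\|A_v\|_F^2/2-|\dot\mu_v|^2$ and Gaussian standard deviation at most $\ell\sqrt I$. So (\ref{eq:equiv}) and Lemma~\ref{lem:mom}(a) give $|\partial_v^2\log c_\theta|\leq\ell\sqrt I=o(I)$. This bound is uniform in the base point, and so holds throughout $\mathcal U$.

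At $\vt_0$ we have $\partial_v^2\delta=wQ-\ddot g_v^Tb$, the last term being absent for $\delta^L$. Here $Q$ is quadratic with $|\E_PQ|\leq CI$ and $\var_PQ\leq\ell I$. By (\ref{eq:tr1}), and (\ref{eq:tr2}) applied to $\ddot g_v/\ell$, replacing $\Sm$ by $\tilde\Sm$ costs $o_p(N_uI)$. Finally, $\tilde\Sm\partial_v^2\delta-\tilde Mv^TKv$ has mean zero and variance at most
\[
CN_u\{I^2\var_P(w)+\ell I\}=o(N_u^2I^2).
\]
This proves (\ref{eq:hess}).

\medskip\noindent\emph{Step 5: conclusion.}
With probability tending to one, the ball over which we minimize lies in $\mathcal U$ and contains the ball of radius $\tau/2$ about $\vt_0$. By (\ref{eq:hess}) and Lemma~\ref{lem:mom}(b), the criterion is strongly convex there, with modulus of order $N_uI$. Its gradient at $\vt_0$ is $O_p\{(N_uI)^{1/2}\}$. So $\widehat\vt-\vt_0=O_p\{(N_uI)^{-1/2}\}$, the minimum is interior, and Taylor's formula gives
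\[
\tilde M^{1/2}J^{-1/2}K(\widehat\vt-\vt_0)=-\tilde M^{-1/2}\,\tilde\Sm(J^{-1/2}\psi)+o_p(1).
\]
Given $\tilde M$, the summands on the right are independent and centred, with identity covariance matrix and bounded fourth moments. If $N_u\to\infty$, Lyapunov's theorem applies. If $N_u$ is bounded, then $\psi_v$ equals $-(\E_Pw)Q_v$ or $-2(\E_Pw)Q_v$ up to $o(\sqrt I)$ in $L^2(P)$. By Lemma~\ref{lem:mom}(a) and the Cram\'er--Wold device, each summand is then asymptotically standard normal, and $\tilde M$ is tight. In both cases the limit is $\mathcal N(0,\Id)$. Since $G^{1/2}K^{-1}J^{1/2}$ is orthogonal, (\ref{eq:clt}) follows. The eigenvalue bounds follow from Lemma~\ref{lem:mom}(b). \qed

\subsection{Proof of Theorem~\ref{th:eff}}

The formula for $F$ is in Lemma~\ref{lem:mom}(a). By part (b) of that lemma, $v^TGv$ is the squared norm of the projection of $\sigma_v$ on the span of the components of $\psi$ in $L^2(P)$. For $\delta^L$ and $\delta^W$, independence of $t$ and $\xi$ shows that $G$ is $e_w$ times its value for $w^0$. For $w^0$ we have $G^L=F$ and
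\[
0\leq v^T(F-G^W)v\leq\|\sigma_v+\psi_v/2\|_2^2\leq\ell ,
\]
while $v^TFv\asymp I$. For $\delta^G$ and a unit vector $v'$, (\ref{eq:max}) gives $\psi_{v'}=wQ(\xi)+O(\ell)$ in $L^2(P)$, for a quadratic $Q$. Hence
\[
|\E_P(\sigma_v\psi_{v'})|\leq(\E_Pw)\|Q\|_2\|\sigma_v\|_2+\ell\sqrt I\leq e_w^{1/2}\|\psi_{v'}\|_2\|\sigma_v\|_2+\ell\sqrt I .
\]
Dividing by $\|\psi_{v'}\|_2\asymp\sqrt I$ and maximizing over $v'$ gives $(v^TG^Gv)^{1/2}\leq(e_wv^TFv)^{1/2}+\ell$. \qed

\section{Proof of the Proposition}\label{app:ex}

\begin{lemma}\label{lem:class}
Let $R$ be unit Pareto, and let $U$ be an independent centred Gaussian vector with semi-variogram $\gamma_\theta$ and variances at most $C$. Put $X_i^\circ=R\exp(U_i-\var U_i/2)$. Suppose that, for all $i$ and all $q\geq1$,
\[
\E\{(\log X_i-\log X^\circ_i)^4\mid R\}\leq CR^{-4\rho},\qquad \E(\|X\|_\infty^q\mid R)\leq C_qR^q .
\]
Then the law of $X$ lies in $\mathcal P(\theta)$, for an $L$ that depends only on these constants and on $d$, $\rho$ and $\Theta$.
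\end{lemma}

\begin{proof}
The vector $X^\circ$ also satisfies the second bound. By the conditional Cauchy--Schwarz and Markov inequalities, the left side of (\ref{eq:class}), with $X^\circ$ for $\tilde X$, is at most
\[
C\int_1^\infty R^{-2-2\rho}\min(1,R/u)^{2+2\rho}\,dR\leq Cu^{-1-2\rho}.
\]
The law of $X^\circ$ is $\nu_\theta-\nu'$, where $\nu'$ is the contribution of radii $R<1$ to (\ref{eq:nu}) in the representation based on $U$. Markov's inequality gives $\int_{\|x\|_\infty>u/2}(1+\log^2x_i)\,d\nu'=O(u^{-q})$ for every $q$. For large $u$, choose an event of probability $\nu'(\|x\|_\infty>u/2)$ inside $\{\|X^\circ\|_\infty\leq u/2\}$, and on it replace $X^\circ$ by a draw from the normalized restriction of $\nu'$ to $\{\|x\|_\infty>u/2\}$. The resulting $\tilde X$ has the required law. As $\E\log^4X_i\leq C$, the extra cost in (\ref{eq:class}) is $O(u^{-q/2})$.
\end{proof}

Part (a) of the Proposition follows, because $0\leq\log X_i-\log(RW_i)\leq C/(RW_i)$.

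For part (b), write $X$ as the componentwise maximum of a Poisson process with intensity $\nu_{\theta_0}$. The set $\mathcal A=\{\|x\|_\infty>u/2\}$ has measure $\nu_u=O(1/u)$. If the process has points in $\mathcal A$, let $\tilde X$ be one of them, chosen at random. On a further event of probability $\nu_u-(1-e^{-\nu_u})\leq\nu_u^2$, draw $\tilde X$ from the normalized restriction of $\nu_{\theta_0}$ to $\mathcal A$. Otherwise let $\tilde X=X$. Then $\tilde X$ has law $\nu_{\theta_0}$ on $\mathcal A$. If $x$ is the only point in $\mathcal A$, then $X=x$ unless some other point has a component above $\min_ix_i$, which has probability at most $C/\min_ix_i$. Hence
\[
\Prob(X\neq\tilde X)\leq2\nu_u^2+C\,\E\int_{u/(2\|W\|_\infty)}^\infty\frac{dR}{R^3\min_iW_i}\leq Cu^{-2},
\]
and $\mathcal B_N\leq CN_u^2/N$. \qed

\section{Proofs of Theorems~\ref{th:sharp} and~\ref{th:minimax}}\label{app:lower}

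\subsection{Two laws that are hard to distinguish}

As in \citet{HW}, we let a law with one limit imitate a law with another at observable levels. Here the imitation is confined to spatial frequencies above a cut-off that increases with the size of the event.

Let $\theta_0,\theta_1\in\Theta$ have spectral densities $f_0,f_1$. Take $R^*\in(1,\infty]$ and a nondecreasing function $\Lambda:[1,\infty)\to[0,\infty]$ with $\Lambda(R)=\infty$ for $R>R^*$. Let $f^R$ equal $f_0$ for $|\lambda|<\Lambda(R)$ and $f_1$ elsewhere, and put
\[
\eta_0^R=f^R/f_0-1,\qquad \eta_1^R=f^R/f_1-1,\qquad \mathcal H(R)=\int(\eta_1^R)^2\,\Pi .
\]
In this appendix $[\,\cdot\,]$ refers to $\theta_0$ and $\Pi$ to $\theta_1$. We write $d_H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, and recall that the total variation distance between samples of size $N$ is at most $(Nd_H^2)^{1/2}$.

\begin{lemma}\label{lem:pair}
Suppose that $[\eta_0^R]\leq R^{-\rho}$ for all $R\geq1$, and that $\sup_{R\leq R^*}\int|\eta_1^R|^q\Pi\to0$ as $N\to\infty$, for some fixed $q\geq2$. For large $N$ there are $P_0\in\mathcal P(\theta_0)$ and $P_1\in\mathcal P(\theta_1)$, with unit Pareto margins, such that
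\begin{equation}\label{eq:hell}
d_H^2(P_0,P_1)\leq C\int_1^{R^*}\mathcal H(R)R^{-2}\,dR+2/R^* .
\end{equation}
If $R^*=\infty$ and $u\to\infty$, the two laws of $X1\{\|X\|_\infty>u\}$ satisfy (\ref{eq:hell}) with the extra factor $\min(1,R/u)^2$ in the integrand. Also $P_1\{r(X)>u\}\geq c/u$ for $u\geq1$.
\end{lemma}

\begin{proof}
Let $\Gamma_0,\Gamma_1,\Gamma^R$ have entries $\varsigma-\gamma(s_i-s_k)$, where $\gamma$ is the semi-variogram of $f_0,f_1,f^R$ respectively and $\varsigma$ is a large constant. For $j=0,1$, the change of variables $x\mapsto(x_1,\Sigma_j^{-1/2}Dx)$ turns $\Gamma_j$ and $\Gamma^R-\Gamma_j$ into
\[
\begin{pmatrix}\varsigma&\mu^{\circ T}\\ \mu^\circ&\Id\end{pmatrix},\qquad
\begin{pmatrix}0&(\mu^\eta)^T\\ \mu^\eta&T^\eta\end{pmatrix},\qquad \eta=\eta_j^R,
\]
with the notation of Appendix~\ref{app:cov} taken at $\theta_j$. Since $|\mu^\circ|\leq C$, the first matrix is at least $\Id/2$ once $\varsigma$ is large. Put $\Omega_j=\Gamma_j^{-1/2}(\Gamma^R-\Gamma_j)\Gamma_j^{-1/2}$. For $R\leq R^*$ and large $N$, Lemma~\ref{lem:spec} gives $\|\Omega_1\|\leq1/2$ and $\|\Omega_1\|_F^2\leq C\mathcal H(R)$. For $R>R^*$ we have $\Gamma^R=\Gamma_0$. So $\Gamma^R$ is always positive definite.

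Let $R$ be unit Pareto and let $\xi'$ be an independent standard Gaussian vector. Set $U=\Gamma_0^{1/2}\xi'$ and $U^R=\Gamma_0^{1/2}(\Id+\Omega_0)^{1/2}\xi'$. Using $|\sqrt{1+x}-1|\leq|x|$, the same change of variables and the last part of Lemma~\ref{lem:spec}, we get
\[
\var(U_i^R-U_i\mid R)\leq|\Gamma_0^{-1/2}(\Gamma^R-\Gamma_0)\e_i|^2\leq C[\eta_0^R]^2\leq CR^{-2\rho}.
\]
Each $U_i^R$ is $\mathcal N(0,\varsigma)$ whatever the value of $R$. So each $R\exp(U_i^R-\varsigma/2)$ has survival function $1/\Psi$, where $\Psi(x)=x/\E\min(x,e^{U_1-\varsigma/2})$. Let $P_0$ be the law of the vector with components $X_i=\Psi\{R\exp(U_i^R-\varsigma/2)\}$. Define $P_1$ in the same way, with an $\mathcal N(0,\Gamma_1)$ vector independent of $R$ in place of $U^R$. Both laws have unit Pareto margins.

We have $\Psi(x)\leq C(1+x)$ and $0\leq\log\{\Psi(x)/x\}\leq Cx^{-\rho}$ for all $x>0$. The Gaussian vectors involved have variance $\varsigma$ and semi-variogram at most $\gamma_{\theta_0}+\gamma_{\theta_1}$, so their supremum norms have uniformly bounded exponential moments. Lemma~\ref{lem:class} therefore gives $P_j\in\mathcal P(\theta_j)$. The lower bound on $P_1\{r(X)>u\}$ follows from $r(x)\geq\min_i x_i$ and $\Psi(x)\geq x$.

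Under both laws, $X$ is the same function of $R$ and the Gaussian vector, so it suffices to compare the laws of that pair. Radii above $R^*$ contribute at most $2/R^*$. For $R\leq R^*$, let $\varphi^{(a)}$ be the centred Gaussian density with covariance matrix $(1-a)\Gamma_1+a\Gamma^R$. The quadratic polynomial $\partial_a\log\varphi^{(a)}$ has norm at most $C\|\Omega_1\|_F$ in $L^4(\varphi^{(a)})$. For any set $\mathcal A$,
\[
\int_{\mathcal A}\Big(\sqrt{\varphi^{(1)}}-\sqrt{\varphi^{(0)}}\Big)^2
\leq\frac14\int_0^1\!\!\int_{\mathcal A}(\partial_a\log\varphi^{(a)})^2\varphi^{(a)}\,da
\leq C\mathcal H(R)\sup_a\Big(\int_{\mathcal A}\varphi^{(a)}\Big)^{1/2}.
\]
Taking the whole space for $\mathcal A$ gives (\ref{eq:hell}). The set on which $\|X\|_\infty>u$ has $\varphi^{(a)}$-measure at most $C\min(1,R/u)^4$, which gives the extra factor.

It remains to consider the atom of $X1\{\|X\|_\infty>u\}$ at zero. If $\pi_0,\pi_1\leq1/2$ are the two exceedance probabilities, the atom contributes $(\sqrt{1-\pi_0}-\sqrt{1-\pi_1})^2\leq(\sqrt{\pi_0}-\sqrt{\pi_1})^2$. This is at most the contribution of the exceedances.
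\end{proof}

In the constructions below, any cut-off smaller than one is replaced by zero. The constant $K_0$ is large, and $a_0\in(0,1]$ is chosen small after $K_0$.

\subsection{Proof of Theorem~\ref{th:sharp}}

Pass to a subsequence along which $N_un^{d+\kappa}u^{-2\rho}\geq c$, and $N_u$ is either bounded or tends to infinity. Obtain $\theta_1$ from $\theta_0$ by adding $\zeta=a_0(N_uI)^{-1/2}$ to $\alpha$. Take $R^*=\infty$, and let $\Lambda(R)=n/K_0$ for $R\leq K_0u$ and $\Lambda(R)=\infty$ otherwise. For $R\leq K_0u$,
\[
[\eta_0^R]\leq C\zeta(n/K_0)^{-\kappa/2}\leq Ca_0K_0^{\kappa/2+\rho}R^{-\rho},\qquad \mathcal H(R)\leq C\zeta^2I/K_0 .
\]
For larger $R$ we have $\eta_0^R=0$ and $\mathcal H(R)\leq C\zeta^2I$. Also $\int|\eta_1^R|^4\Pi\leq C\zeta^4I\to0$. So Lemma~\ref{lem:pair} applies if $a_0$ is small enough. The laws of the retained observations then have total variation distance at most $C(N\zeta^2I/K_0u)^{1/2}=Ca_0K_0^{-1/2}$.

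Suppose that (\ref{eq:clt}) held under both $P_0$ and $P_1$. Let $\mathcal A$ be the event that the first coordinate of $\widehat\vt$ exceeds that of $\vt_0$. Then $P_0(\mathcal A\mid M\geq1)\to1/2$. Under $P_1$, the count $M$ is binomial with mean at least $cN_u$. Hence $P_1(M\geq1)\geq c$ and, given $M\geq1$, we have $M\geq cN_u$ with probability tending to one. Since $(G^{-1})_{11}\leq C/I$,
\[
\liminf P_1(\mathcal A\mid M\geq1)\geq1/2+ca_0 .
\]
But $\mathcal A$ and $M$ are determined by the retained observations, because $r(x)\leq\|x\|_\infty$. So the two conditional probabilities differ by at most $Ca_0K_0^{-1/2}$. Neither $c$ nor $C$ depends on $a_0$ or $K_0$, and large $K_0$ gives a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:minimax}}

Let $u_*=(Nn_*^{d+\kappa})^{1/(1+2\rho)}$ and $N_*=N/u_*\geq1$. Then
\begin{equation}\label{eq:bal}
\varepsilon_N=n_*^{\kappa/2}u_*^{-\rho}=(N_*n_*^d)^{-1/2},\qquad N_*^{1+2\rho}n_*^{d+\kappa}=N^{2\rho}.
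\end{equation}

\noindent\emph{Part (a).}
For any integer $n'$ with $2d+5\leq n'\leq n$, there is a subgrid with $n'$ sites per side and spacing $\lfloor n/n'\rfloor/n$, which meets the requirements of Section~\ref{sec:model}. Condition (\ref{eq:class}) passes to subgrids. We use $\delta^W$ with weight $w^I$ and $r(x)=x_1$. Theorem~\ref{th:clt} allows arbitrary sequences of parameters and laws, so its conclusions are uniform.

From half of the sample, with $n'=2d+5$ and $N_u=N^{\rho/(1+2\rho)}$, we obtain an estimate that is within $1/\log N$ of $\kappa$ with probability tending to one. Computing $n_*$ and $N_*$ from this estimate changes them only by bounded factors. Condition on that half, and let $K_N\to\infty$ with $K_N\leq\log N$. On the other half use
\[
(N_u,n')=\begin{cases}\big(N_*/K_N,\ \max(2d+5,\lfloor n_*\rfloor)\big),&N_*\geq K_N^2,\\[2pt]
\big(K_NN_*,\ \lfloor n_*/K_N^{2+2\rho}\rfloor\big),&N_*<K_N^2.\end{cases}
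\]
In the second case (\ref{eq:bal}) shows that $n_*$ exceeds a positive power of $N$, so $n'$ is admissible. In both cases $N_u\to\infty$, and (\ref{eq:bal}) shows that (\ref{eq:bias}) holds on the subgrid. By Theorem~\ref{th:clt}, the subgrid parameter $\vt$ is estimated with error $O_p(K_N^{d(1+\rho)}\varepsilon_N)$. Returning to $\alpha$ multiplies the error by at most $C(1+\log n_*)$. It remains to let $K_N$ grow slowly enough.

\medskip\noindent\emph{Part (b).}
Compute $n_*$, $u_*$ and $\varepsilon_N$ at $\theta_0$, and let $\zeta=a_0\varepsilon_N$. Obtain $\theta_1$ by adding $\zeta$ to $\kappa$, adding $\zeta(1+\log n_*)$ to $\alpha$ and, if $d\geq2$, moving $H$ by $\zeta$ in norm. Since $\zeta\log N\to0$, we have $\theta_1\to\theta_0$, and the values of $n_*$ and $\varepsilon_N$ at the two parameters are asymptotically equal. By (\ref{eq:f}), for every $\beta>0$ and large $N$,
\[
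|f_1/f_0-1|+|f_0/f_1-1|\leq C_\beta\,\zeta\,\langle\lambda\rangle_{n_*}^\beta .
\]
For small $\beta$ and a cut-off $\Lambda\in(0,\infty)$, integration gives
\begin{equation}\label{eq:cut}
[\eta_0^R]\leq C\zeta\langle\Lambda\rangle_{n_*}^\beta\Lambda^{-\kappa/2},\qquad
\mathcal H(R)\leq C\zeta^2\langle\Lambda\rangle_{n_*}^{2\beta}\Lambda^d .
\end{equation}
These bounds remain true when a cut-off $\Lambda<1$ is replaced by zero, for then $[\eta_0^R]\leq C\zeta n_*^\beta$ and $\mathcal H(R)=0$.

Suppose first that $\kappa<2d\rho$. Let $\iota=\rho/(\kappa/2+\beta)$, with $\beta$ so small that $\iota(d-2\beta)>1$. Put $R_1=K_0u_*$, and let $\Lambda(R)=n_*(R/R_1)^\iota$ for $R\leq R_1$ and $\Lambda(R)=\infty$ otherwise. By (\ref{eq:bal}) and (\ref{eq:cut}),
\[
[\eta_0^R]\leq Ca_0K_0^\rho R^{-\rho},\qquad
N\int_1^{R_1}\mathcal H(R)R^{-2}\,dR\leq CN\zeta^2n_*^d/R_1=Ca_0^2/K_0 .
\]
If $n_*=n$, take $R^*=\infty$. Then (\ref{eq:Pi}) gives $\mathcal H(R)\leq C\zeta^2n_*^d$ for $R>R_1$, and these radii add at most $Ca_0^2/K_0$. If $n_*<n$, then $u_*=N$, and we take $R^*=R_1=K_0N$.

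Suppose next that $\kappa>2d\rho$, so that $n_*=1$. Let $\iota=\rho/(\kappa/2-\beta)$, with $\beta$ so small that $\iota(d+2\beta)<1$. Take $R^*=K_0N$, and let $\Lambda(R)=0$ for $R<u_*$ and $\Lambda(R)=(R/u_*)^\iota$ for $u_*\leq R\leq R^*$. Then
\[
[\eta_0^R]\leq Ca_0R^{-\rho},\qquad N\int_1^{R^*}\mathcal H(R)R^{-2}\,dR\leq CN\zeta^2/u_*=Ca_0^2 .
\]

In every case with $R\leq R^*$, either $\Lambda(R)\leq N^C$ or $n=n_*\leq N^C$. For any fixed $q$ we may use the bound on $f_0/f_1-1$ with exponent $\beta/q$, and obtain $\int|\eta_1^R|^q\Pi\leq C_q\zeta^qN^{C}$, where the exponent $C$ is free of $q$. This tends to zero for large $q$, because $\zeta\leq N^{-\rho/(1+2\rho)}$. Lemma~\ref{lem:pair} thus applies when $a_0$ is small, and gives
\[
Nd_H^2(P_0,P_1)\leq Ca_0^2+2/K_0\leq1/4
\]
for suitable $K_0$ and $a_0$. The two samples therefore have total variation distance at most $1/2$. Under one of the two laws, any estimator of $\kappa$, $\alpha$ or $H$ errs by at least half the separation of the two values with probability at least $1/4$. The separations are $\zeta$, $\zeta(1+\log n_*)$ and $\zeta$, which proves the claim. \qed

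\end{document}
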